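\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\X{\mathscr{X}}
\def\F{\mathscr{F}}
\def\irr{irr_{\mathsf{Comp}}}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{Proof of #1.}}

\title{\bf Two selves have a monadic second-order axiomatization, three do not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical multi-self measure of irrationality, due to Kalai, Rubinstein, and Spiegler, is the least number of linear orders that explain a choice function. We determine which of its values can be characterized by finitely many axioms that quantify over alternatives and menus, when choice is observed on all menus of a finite set. For two selves we give such an axiom, and we recover every pair of orders that explains the data. For $k\geq 3$ selves none exists: an axiom that holds for all choices needing $k$ selves also holds for a choice needing at least $k+\lfloor (k-1)/2\rfloor$. If axioms may also impose arbitrary conditions on cardinalities, no bounded number of quantifiers suffices for all $k$, whereas five express every upper bound on Petralia's compromise-based degree of irrationality. These results are unconditional. Under the Satisfiability Hypothesis, the number of selves of a choice on $n$ alternatives cannot be computed in time $2^{O(n^{2-\varepsilon})}$ for any $\varepsilon>0$, and hence not in time polynomial in the number of menus.
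\end{abstract}

\section*{Introduction}

A decision maker (DM) often applies different criteria on different occasions. She may be prudent in front of one menu and bold in front of another, and the experimenter sees her picks without seeing which criterion produced them. Kalai, Rubinstein, and Spiegler (2002) turned this observation into a measure of irrationality: the least number $r(c)$ of linear orders, or \textit{selves}, such that each pick of the choice $c$ maximizes one of them. The Weak Axiom of Revealed Preference (WARP) tells when one self is enough. The next two examples show that it is already delicate to tell when two are.

\begin{example}[Second best; Kalai, Rubinstein, and Spiegler, 2002]\label{ex:second}
Four wines $w,x,y,z$ are listed by decreasing price, and a guest always orders the second most expensive one available. With picks underlined, her choice is
$$w\underline{x}yz,\;\; w\underline{x}y,\;\; w\underline{x}z,\;\; w\underline{y}z,\;\; x\underline{y}z,\;\; w\underline{x},\;\; w\underline{y},\;\; w\underline{z},\;\; x\underline{y},\;\; x\underline{z},\;\; y\underline{z}.$$
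The orders $x\rhd_1 z\rhd_1 w\rhd_1 y$ and $y\rhd_2 z\rhd_2 x\rhd_2 w$ together explain all these picks, although neither resembles the ranking by price.
\end{example}

\begin{example}[Occasional risk taking]\label{ex:saver}
A saver ranks a bond $a$ and three funds as $a\rhd x\rhd y\rhd z$. She follows this ranking unless the bond is offered with exactly two funds, in which case she chooses
$$a\underline{x}y,\qquad a\underline{y}z,\qquad ax\underline{z}.$$
Each violation of WARP opposes one of these three menus to an ordinary one, which suggests two selves. Yet three are needed. The self who picks $a$ from $axyz$ explains none of the three exceptions, and no order puts $x$ above $y$, $y$ above $z$, and $z$ above $x$.
\end{example}

Petralia (2026) points out that $r(c)$ was left without a behavioral characterization. He restricts the selves to be compromises between a preference and its opposite, and obtains an index all of whose values are characterized by observable conditions. This raises the question whether some restriction on the selves is necessary, or whether the right axioms for $r(c)$ have simply not been found. A footnote of the same paper describes the language in which properties of choices are written: it has quantifiers over elements and sets, and a symbol for choice. We take this monadic second-order language as the definition of an axiom, and answer the question.

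Throughout, choice is observed on all menus. We show that two selves are characterized by an acyclicity axiom, with no assumption on how menus are shared between them (Theorem~\ref{thm:two}). For every $k\geq3$, no finite list of axioms in this language characterizes $k$ selves (Theorem~\ref{thm:three}). We then allow richer tests. If axioms may refer to cardinalities, Petralia's index is described by one formula with a numerical parameter, but no such formula describes $r(c)$ (Theorem~\ref{thm:count}). Under the Satisfiability Hypothesis of Stearns and Hunt (1990), no procedure computes $r(c)$ in time polynomial in the size of the complete dataset (Theorem~\ref{thm:time}).

These findings bear on two lines of research. The first studies multi-self models. Earlier characterizations with two selves either observe the picks of both (Eliaz, Richter, and Rubinstein, 2011; Manzini and Mariotti, 2018) or restrict the rule that assigns menus to selves (Bhardwaj and LiCalzi, 2026). We treat the unrestricted deterministic model. The second line studies the limits of revealed preference tests. The known hardness results for $r(c)$ (Apesteguia and Ballester, 2010; Demuynck, 2011) concern incomplete data. We show that obstacles remain when no observation is missing.

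Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:axioms} defines the two indices and the language of axioms. Section~\ref{sec:main} presents the results. Section~\ref{sec:lit} compares them with earlier work, and Section~\ref{sec:end} lists the questions that remain. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}

Let $X$ be a finite set of $n\geq1$ \textit{alternatives}, and let $\X$ be the family of its nonempty subsets, called \textit{menus}. A \textit{choice} is a map $c\colon\X\to X$ with $c(A)\in A$ for all $A$. We call $c(A)$ the \textit{pick} of $A$, and write $[m]=\{1,\dots,m\}$.

A strict linear order $\rhd$ on $X$ \textit{explains} the menu $A$ if $c(A)=\max(A,\rhd)$. The opposite of $\rhd$ is denoted by $-\rhd$. We write $xRy$ if $x\neq y$ and $x$ is the pick of some menu containing $y$.

Following Petralia (2026), a pair of menus $(A,B)$ is a \textit{reversal} if $c(A)$ and $c(B)$ are distinct and both lie in $A\cap B$. No order explains both menus of a reversal. WARP says that there are no reversals, and it holds exactly when a single order explains all menus.

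\section{Rationales and axioms}\label{sec:axioms}

\begin{definition}[Kalai, Rubinstein, and Spiegler, 2002]
A list $(\rhd_1,\dots,\rhd_k)$ of linear orders, not necessarily distinct, \textit{rationalizes} $c$ if every menu is explained by at least one of them. The least such $k$ is the \textit{number of selves} $r(c)$.
\end{definition}

In Petralia (2026), the $i$-th \textit{compromise} on a preference moves its best $i$ alternatives to the bottom and reverses their order. The \textit{compromise-based degree of irrationality} $\irr(c)$ is the least $j$ such that the compromises of index $0,\dots,j$ on some preference rationalize $c$. Thus $r(c)\leq\irr(c)+1$. Theorem~1 of that paper can be restated as follows:
\begin{equation}\label{eq:petralia}
\irr(c)\leq j\iff
\begin{array}{l}\text{there is $S\subseteq X$ with $|S|\leq j$ that contains}\\ \text{$c(A)$ or $c(B)$ for every reversal $(A,B)$.}\end{array}
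\end{equation}
To ask whether $r(c)$ admits a similar description, we must say what an axiom is.

\begin{definition}\label{def:axiom}
A \textit{formula} is built from the statements
$$x=y,\qquad x\in A,\qquad x=c(A)$$
by finitely many uses of $\neg,\wedge,\vee$ and of quantifiers over alternatives $x,y,\dots$ and over subsets $A,B,\dots$ of $X$. (The statement $x=c(\varnothing)$ is false.) An \textit{axiom} is a formula without free variables. A class of choices is \textit{axiomatizable} if there is an axiom that, on every finite ground set, holds exactly for the choices in the class.
\end{definition}

A finite list of axioms is an axiom, by conjunction. Unions, intersections, and inclusions of menus are expressible. So is the acyclicity of any relation $Q$ on alternatives that is defined by a formula: it says that every nonempty set contains an $x$ such that $yQx$ for no $y$ in the set. Transitive closures of such relations are expressible too.

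The language therefore contains WARP, the Strong Axiom of Revealed Preference (SARP), the axioms for shortlisting of Manzini and Mariotti (2007), and the axiom for limited attention of Masatlioglu, Nakajima, and Ozbay (2012). It also contains condition \eqref{eq:petralia} for each fixed $j$.

Two exclusions keep the question from being trivial. With infinitely many axioms, any class closed under isomorphism could be described by ruling out its non-members one at a time. With quantifiers over binary relations, or over collections of menus, one could simply restate the definition of $r(c)\leq k$. A third exclusion, that of cardinalities, is lifted in Subsection~\ref{sub:count}.

\section{The number of selves}\label{sec:main}

\subsection{Two selves: characterization and identification}

If the experimenter knew which self acted in each menu, he would only have to check SARP twice. But there are $2^{2^n-1}$ ways to share the menus between two selves. We show that a correct sharing can always be read off from two labels attached to each alternative.

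\begin{definition}\label{def:owner}
A \textit{labeling} consists of a partition of $X$ into two possibly empty \textit{camps} $S_1,S_2$, and of a set $P\subseteq X$ of \textit{anchors}. Given a labeling:
\begin{enumerate}[\rm(i)]
\item a menu $W$ is \textit{anchored} if $c(W)\notin P$ and $W$ contains every anchor $p$ in the camp of $c(W)$ such that $c(W)\,R\,p$;
\item a menu $A$ is \textit{displaced} if it forms a reversal with an anchored menu whose pick is in the same camp as $c(A)$;
\item the \textit{owner} of a menu $A$ with $c(A)\in S_i$ is $3-i$ if $A$ is displaced, and $i$ otherwise.
\end{enumerate}
We write $xQ_iy$ if $x\neq y$ and $x$ is the pick of some menu with owner $i$ that contains $y$.
\end{definition}

The camp of an alternative names the self who is presumed to pick it. In an anchored menu the presumption is taken to be safe, because an anchor would have attracted the other self. The presumption is dropped only for menus that contradict a safe one.

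\begin{definition}\label{def:asarp}
A choice satisfies \textit{Anchored SARP} if there is a labeling for which $Q_1$ and $Q_2$ are both acyclic.
\end{definition}

Like \eqref{eq:petralia}, this property asks for suitable sets of alternatives, here $S_1$ and $P$, and then inspects the data. It is an axiom in the sense of Definition~\ref{def:axiom}.

\begin{example}
In Example~\ref{ex:second}, take $S_1=\{w,x,z\}$, $S_2=\{y\}$, and $P=\{w,y,z\}$. The anchored menus are $wxz$ and $wxyz$, and the only displaced menu is $xz$. Hence self 2 owns $xz$ and the menus with pick $y$. The relation $Q_1$ puts $x$ above $w,y,z$, and $z$ above $w,y$. The relation $Q_2$ puts $y$ above $w,x,z$, and $z$ above $x$. Both are acyclic.
\end{example}

\begin{theorem}\label{thm:two}
A choice $c$ has $r(c)\leq2$ if and only if it satisfies Anchored SARP. Moreover, a pair $(\rhd_1,\rhd_2)$ of linear orders rationalizes $c$ if and only if, for some labeling, $\rhd_1$ extends $Q_1$ and $\rhd_2$ extends $Q_2$.
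\end{theorem}

The second statement describes exactly what the data reveal about the two selves. Since there are $4^n$ labelings, and each is checked by inspecting pairs of menus, we also obtain:

\begin{corollary}\label{cor:poly}
When all menus are observed, whether $r(c)\leq 2$ can be decided in time polynomial in the number of menus.
\end{corollary}

One might hope to remove the search for a partition from the axiom. The next result shows that such a search is part of the model.

\begin{lemma}\label{lem:colour}
Let $E$ be a nonempty family of three-element subsets of a finite set $V$. One can construct a choice $c$ on $|V|+3|E|$ alternatives, which maximizes a fixed linear order on all menus except $3|E|$ listed triples, such that $r(c)\leq2$ if and only if $V$ has a two-coloring with no monochromatic member of $E$.
\end{lemma}

This coloring problem is NP-complete (Lov\'asz, 1973). Thus, unless $\mathrm{P}=\mathrm{NP}$, Anchored SARP cannot be replaced by a test whose running time is polynomial in the number of \textit{alternatives}.

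\subsection{Three or more selves}

With a third self, no axiom captures the model.

\begin{theorem}\label{thm:three}
Let $k\geq3$. Every axiom, in the sense of Definition~\ref{def:axiom}, that holds for all choices with $r(c)=k$ also holds for some choice with
$$r(c)\geq k+\left\lfloor\frac{k-1}{2}\right\rfloor .$$
\end{theorem}

The proof rests on a pair of opposite judgments. We build data on two lists of alternatives, $a_1,\dots,a_p$ and $b_1,\dots,b_q$. When $p<q$, the data are explained by a ranking that interleaves the lists, together with its opposite. When $p=q$, no two orders explain them. The picks follow the same local rules in both cases, and an axiom cannot compare the lengths of two long lists. One more self takes care of all the remaining menus.

Theorems~\ref{thm:two} and~\ref{thm:three} settle the question for every $k$.

\begin{corollary}\label{cor:dichotomy}
Let $k\geq1$. The class of choices with $r(c)\leq k$ is axiomatizable if and only if $k\leq2$. The same is true of the class with $r(c)=k$.
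\end{corollary}

Theorem~\ref{thm:three} also limits how closely any characterized index can track $r(c)$.

\begin{corollary}\label{cor:approx}
Let $I$ be an integer-valued index such that $\{c: I(c)\leq j\}$ is axiomatizable for every $j$, and $I(c)\geq r(c)$ for every $c$. Then there are no constants $\lambda<3/2$ and $C$ such that $I(c)\leq\lambda\, r(c)+C$ for every $c$.
\end{corollary}

\subsection{Axioms that count}\label{sub:count}

Since the proof of Theorem~\ref{thm:three} exploits an inability to compare sizes, it is natural to add that ability to the language.

\begin{definition}
A \textit{counting axiom} is defined as in Definition~\ref{def:axiom}, with the additional statements $(|A_1|,\dots,|A_\ell|)\in\Pi$, where $\Pi$ is any set of $\ell$-tuples of integers.
\end{definition}

For every $j$, condition \eqref{eq:petralia} is a counting axiom with five quantifiers: one for $S$, two for the menus, and two for their picks. Only the bound on $|S|$ changes with $j$. The number of selves has no description of this kind.

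\begin{theorem}\label{thm:count}
For every $q\geq1$ there is $k_0$ such that, for all $k\geq k_0$, no counting axiom with at most $q$ quantifiers characterizes the choices with $r(c)\leq k$, or those with $r(c)=k$.
\end{theorem}

In particular, no single counting axiom in which $k$ enters as a numerical parameter characterizes $r(c)\leq k$ for all $k$, whatever arithmetic it uses.

\subsection{Arbitrary tests}

Finally, we drop all restrictions on the form of a test, and ask only how long it takes. The input is the complete table of $c$, which has $2^n-1$ entries. Since $r(c)\leq n$, trying all lists of at most $n$ orders computes $r(c)$ in time $2^{O(n^2\log n)}$.

The \textit{Satisfiability Hypothesis} (Stearns and Hunt, 1990) states that for no $\varepsilon>0$ can a deterministic algorithm decide, in time $O(2^{L^{1-\varepsilon}})$, the satisfiability of formulas of length $L$ in conjunctive normal form.\footnote{We do not use the stronger Exponential Time Hypothesis, refutations of which were announced in 2026. On the two hypotheses, see MIT Hardness Group et al.\ (2026).}

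\begin{theorem}\label{thm:time}
Given a 3-CNF formula with $M$ clauses, one can construct in time $2^{O(\sqrt M)}$ a choice $c$ on $O(\sqrt M)$ alternatives and an integer $k$ such that the formula is satisfiable if and only if $r(c)\leq k$. Consequently, under the Satisfiability Hypothesis, there is no $\varepsilon>0$ for which a deterministic algorithm computes $r(c)$ in time $2^{O(n^{2-\varepsilon})}$.
\end{theorem}

Under the hypothesis, the power $2$ of $n$ in the bound for exhaustive search cannot be lowered. In particular, $r(c)$ cannot be computed in time polynomial in the number of menus. By contrast, \eqref{eq:petralia} computes $\irr(c)$ within such a bound.

\section{Relation with the literature}\label{sec:lit}

\subsection{Multi-self models}

Kalai, Rubinstein, and Spiegler (2002) prove that $r(c)\leq n-1$ for $n\geq2$, and that the share of choices attaining this bound tends to one. They also study $r(c)$ for particular procedures.

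Petralia (2026) characterizes $\irr$. His result covers the two-self choices with $\irr(c)\leq1$, but two selves are compatible even with the largest value of that index. Indeed, let $n\geq4$ and $x_1\rhd\dots\rhd x_n$. Let $c$ pick the worst alternative from $X$ and from every pair other than $\{x_{n-1},x_n\}$, and the best one from all other menus. Then $(\rhd,-\rhd)$ rationalizes $c$. Any two alternatives are the picks of some reversal, so $\irr(c)=n-1$ by \eqref{eq:petralia}.

The work closest to Theorem~\ref{thm:two} is Bhardwaj and LiCalzi (2026), from which we borrow the word ``owner''. They characterize three particular rules for sharing menus between two preferences. Under their \textit{simple ownership}, one self owns all binary menus. Its order is then observed, and the menus it fails to explain must satisfy an acyclicity condition. In Theorem~\ref{thm:two} neither order need be observed, and binary choices may cycle.

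Eliaz, Richter, and Rubinstein (2011) characterize the correspondence that selects the maxima of two orders, and Manzini and Mariotti (2018) study random choice between two orders. In both, the data display the maxima of both selves. Here only one maximum is seen in each menu.

\subsection{Limits of revealed preference tests}

Apesteguia and Ballester (2010) show that minimizing the number of rationales is NP-hard on arbitrary domains, and note that the problem is quasi-polynomial on the complete domain. Demuynck (2011) proves NP-completeness on arbitrary domains for each fixed $k\geq2$.

Hardness with missing data does not preclude an axiom for complete data, as the case $k=2$ now shows. Limited attention is another instance (Masatlioglu, Nakajima, and Ozbay, 2012; de Clippel and Rozen, 2021). We know of no earlier lower bound for $r(c)$ on the complete domain. A threshold between two and three orders is familiar from the complexity of poset dimension (Yannakakis, 1982), where each order must respect all of the given comparisons.

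Chambers, Echenique, and Shmaya (2014) use model theory to study the empirical content of a theory, which they identify with a class of its universal consequences. Our axioms may alternate quantifiers freely.

The tools behind our negative results are established ones. Theorem~\ref{thm:three} uses the link between monadic second-order logic and finite automata. Theorem~\ref{thm:count} uses the translation of formulas into circuits of bounded depth, and the lower bound of Rossman (2008). Libkin (2004) presents the first two. What we add are the choice data to which they apply.

\section{Concluding remarks}\label{sec:end}

On complete data, and in the language of alternatives and menus, the model of multiple rationales has an axiomatic characterization for one or two selves, and for no larger number. A multi-self index whose levels are all characterized in that language must therefore depart from the unrestricted count. It can do so by constraining the selves, as in Petralia (2026), or the assignment of menus, as in Bhardwaj and LiCalzi (2026).

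Two questions remain open. First, Theorems~\ref{thm:count} and~\ref{thm:time} let $k$ grow. They do not exclude a counting axiom, or a test polynomial in the number of menus, tailored to one fixed $k\geq3$. Second, Corollary~\ref{cor:approx} leaves room for an index with axiomatizable levels that lies between $r(c)$ and some function of $r(c)$.

\section*{Appendix: Proofs}

\proofof{Theorem~\ref{thm:two}}
A relation on a finite set is acyclic if and only if some linear order extends it. It is therefore enough to prove the second statement.

\smallskip
(\textbf{\textit{If part}}). Suppose that $\rhd_i$ extends $Q_i$ for $i=1,2$. If $A$ has owner $i$, then $c(A)\,Q_i\,y$ for every other $y\in A$, so $\rhd_i$ explains $A$.

\smallskip
(\textbf{\textit{Only if part}}). Let $(\rhd_1,\rhd_2)$ rationalize $c$. As in Zermelo's construction of a well-ordering, list the alternatives by repeatedly removing the pick:
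$$x_1=c(X),\qquad x_{t+1}=c\big(X\setminus\{x_1,\dots,x_t\}\big).$$
The words \textit{earlier} and \textit{later} refer to this list. Let $T(x)$ consist of $x$ and all later alternatives, so that $c(T(x))=x$.

Put $x$ in $S_1$ if $\rhd_1$ explains $T(x)$. Otherwise $\rhd_2$ explains $T(x)$, and we put $x$ in $S_2$. Thus
\begin{equation}\label{eq:later}
\text{if $x\in S_i$ and $y$ is later than $x$, then $x\rhd_i y$ and $xRy$.}
\end{equation}
Declare $p\in S_i$ to be an anchor if $p\rhd_{3-i}y$ for every $y\in S_i$ later than $p$. This defines a labeling. We show in three steps that each menu is explained by the order of its owner, which means that $\rhd_i$ extends $Q_i$.

\smallskip
\textit{Step 1: if $W$ is anchored and $c(W)\in S_i$, then $\rhd_i$ explains $W$.}
Let $x=c(W)$. Since $x$ is not an anchor, some later member of $S_i$ is $\rhd_{3-i}$-better than $x$. Let $p$ be the $\rhd_{3-i}$-best member of $S_i$ later than $x$. Then $p\rhd_{3-i}x$. Every member of $S_i$ later than $p$ is also later than $x$, so $p$ is an anchor. By \eqref{eq:later} we have $xRp$, and hence $p\in W$. So $\rhd_{3-i}$ does not explain $W$, and $\rhd_i$ must.

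\smallskip
\textit{Step 2: if $x$ is not an anchor, then $T(x)$ is anchored.}
Let $x\in S_i$, and let $p\in S_i$ be an anchor outside $T(x)$. Then $x$ is later than $p$. We have $p\rhd_i x$ by \eqref{eq:later}, and $p\rhd_{3-i}x$ because $p$ is an anchor. Hence $x$ is never picked when $p$ is available, so $xRp$ fails. Thus $T(x)$ contains every anchor $p\in S_i$ with $xRp$.

\smallskip
\textit{Step 3: every menu is explained by the order of its owner.}
Let $A$ be a menu, with $y=c(A)\in S_i$. If $A$ is displaced, then by Step 1 it forms a reversal with a menu explained by $\rhd_i$. So $\rhd_i$ does not explain $A$, and $\rhd_{3-i}$ does, as required.

Now let $A$ not be displaced, and suppose that $\rhd_i$ does not explain it. Then $y=\max(A,\rhd_{3-i})$. Let $x$ be the earliest member of $A$. If $x\in S_{3-i}$, then \eqref{eq:later} gives $x=\max(A,\rhd_{3-i})=y$, contrary to $y\in S_i$. So $x\in S_i$ and $x=\max(A,\rhd_i)\neq y$.

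Now $y\in S_i$ is later than $x$ and $y\rhd_{3-i}x$, so $x$ is not an anchor. By Step 2, $T(x)$ is anchored. Since $x,y\in A\subseteq T(x)$, the pair $(A,T(x))$ is a reversal with both picks in $S_i$. Thus $A$ is displaced, a contradiction. \qed

\proofof{Lemma~\ref{lem:colour}}
Let $X$ consist of $V$ and of a block $\{x_e,y_e,z_e\}$ for each $e\in E$. Fix a \textit{reference order} that ranks $V$ first and then the blocks one after another, each in the order $x_e,y_e,z_e$. Let $c$ maximize this order, except that for each $e=\{u,v,w\}$, enumerated in some fixed way,
$$c(\{u,x_e,y_e\})=x_e,\qquad c(\{v,y_e,z_e\})=y_e,\qquad c(\{w,z_e,x_e\})=z_e.$$

(\textbf{\textit{Only if part}}). Let $(\rhd_1,\rhd_2)$ rationalize $c$. Give $v\in V$ a color $i$ such that $\rhd_i$ explains $\{v\}\cup(X\setminus V)$, whose pick is $v$. Then $\rhd_i$ explains no exceptional menu containing $v$. If all members of some $e$ had color $i$, we would get the cycle $x_e\rhd_{3-i}y_e\rhd_{3-i}z_e\rhd_{3-i}x_e$.

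(\textbf{\textit{If part}}). Take a coloring with no monochromatic member of $E$. Let $\rhd_i$ rank first the members of $V$ of color $i$, in the reference order, then the blocks, in the reference sequence, and then the rest of $V$. Assign each exceptional menu to the order $\rhd_{3-i}$, where $i$ is the color of its member of $V$.

It remains to order each block. Each of the two orders has to satisfy at most two of the requirements ``$x_e$ above $y_e$'', ``$y_e$ above $z_e$'', ``$z_e$ above $x_e$'', and this can be done. In the order that is not assigned the last requirement we use $x_e,y_e,z_e$. All exceptional menus are now explained.

Any other menu that meets $V$ is explained by $\rhd_i$, where $i$ is the color of its pick. A menu disjoint from $V$ is explained by the order that agrees with the reference order on the first block it meets. \qed

\proofof{Theorem~\ref{thm:three}}
We first construct the incomplete data described in the text. An \textit{observation} is a set together with a pick from it. For $p,q\geq2$ let
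$$Z(p,q)=\{s,a_1,\dots,a_p,b_1,\dots,b_q\},$$
and consider the following observations, whose sets are pairwise distinct:
\begin{enumerate}[\rm(O1)]
\item $s$ is picked from $Z(p,q)$;
\item $a_1$ is picked from $\{s,a_1,b_1\}$, $b_q$ is picked from $\{s,a_p,b_q\}$, and $a_{i+1}$ is picked from $\{s,a_i,a_{i+1}\}$ for each $i<p$;
\item $b_j$ is picked from $\{a_i,b_j\}$, for all $i$ and $j$;
\item $a_i$ is picked from $\{a_i,b_j,b_{j+1}\}$, whenever $j<q$ and $i+j$ is odd.
\end{enumerate}

\begin{lemma}\label{lem:lists}
The least number of linear orders that explain these observations is $2$ if $p<q$, and at least $3$ if $p=q$.
\end{lemma}

\begin{proof}
An order that explains (O1) has $s$ on top, so it explains nothing in (O2). Hence at least two orders are needed.

Let $p<q$, and let $\rhd$ rank the alternatives, from worst to best, as
$$s,\ b_1,\ a_1,\ b_2,\ a_2,\ \dots,\ b_p,\ a_p,\ b_{p+1},\ \dots,\ b_q.$$
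Then $-\rhd$ explains (O1) and $\rhd$ explains (O2). Any pick from a pair is explained by $\rhd$ or by $-\rhd$. Finally, $a_i$ lies between $b_j$ and $b_{j+1}$ only if $j=i$. So in each set of (O4) the pick is the best or the worst alternative.

Let $p=q$, and suppose that two orders $\rhd,\rhd'$ suffice, with $\rhd'$ explaining (O1). Then $\rhd$ explains all of (O2). We prove by induction that $a_i\rhd b_i$ for all $i\leq p$. For $i=1$ this follows from (O2).

Suppose that $a_i\rhd b_i$ and $i<p$. By (O2), $a_{i+1}\rhd a_i\rhd b_i$. So the pick of $b_i$ from $\{a_{i+1},b_i\}$ is explained by $\rhd'$, that is, $b_i\rhd' a_{i+1}$. The pick of $a_{i+1}$ from $\{a_{i+1},b_i,b_{i+1}\}$ must then be explained by $\rhd$, which gives $a_{i+1}\rhd b_{i+1}$.

We conclude that $a_p\rhd b_p$. But (O2) requires $b_p\rhd a_p$, a contradiction.
\end{proof}

\textit{Complete choices.} Let $t=\lfloor(k-1)/2\rfloor$, so that $t\geq1$ and $k-2t\geq1$. Let $X$ be the disjoint union of the following \textit{parts}:
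\begin{itemize}
\item $k-2t$ copies of $\{e,f\}$, each with the single observation that $e$ is picked from $\{e\}$;
\item $t$ copies of $Z(p,q)\cup\{f\}$, each with the observations (O1)--(O4).
\end{itemize}
We identify $X$ with the set of positions of the word
$$w_{p,q}=(\mathtt{e}\,\mathtt{f})^{k-2t}\,(\mathtt{s}\,\mathtt{a}^{p}\,\mathtt{b}^{q}\,\mathtt{f})^{t},$$
where, in each long part, $a_i$ is the $i$-th letter $\mathtt a$ and $b_j$ is the $j$-th letter $\mathtt b$.

For each part $Y$ and each observed set $A\subseteq Y$, call the menu $A\cup(X\setminus Y)$ \textit{special for $Y$}, and give it the pick of $A$. This menu misses the letter $\mathtt f$ of $Y$ and of no other part, so it determines $Y$ and $A$. From every menu that is not special, pick the leftmost position. This defines a choice $c_{p,q}$.

\begin{lemma}\label{lem:join}
We have $r(c_{p,q})=k$ if $p<q$, and $r(c_{p,p})\geq k+t$.
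\end{lemma}

\begin{proof}
Let $r_Y$ be the least number of orders that explain the observations of the part $Y$. Two menus that are special for different parts form a reversal. So each order explains special menus of at most one part, and $r(c_{p,q})\geq\sum_Y r_Y$.

Conversely, an order on $Y$ that explains $A$ extends to an order that explains $A\cup(X\setminus Y)$, by placing $Y$ on top. For the first part we use the order that prefers positions further to the left. It explains the special menu of that part and all non-special menus. Thus $r(c_{p,q})=\sum_Yr_Y$. The short parts have $r_Y=1$, and Lemma~\ref{lem:lists} gives the result.
\end{proof}

\textit{Axioms cannot separate these choices.} A monadic second-order formula about words may quantify over positions and sets of positions, compare positions, and refer to the letter at a position. We use the following classical result; see Libkin (2004, Chapter 7).

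\begin{known}[B\"uchi, Elgot, Trakhtenbrot]
The finite words over a fixed finite alphabet that satisfy a monadic second-order sentence are exactly those accepted by some deterministic finite automaton.
\end{known}

There is a monadic second-order formula $\chi(x,A)$, independent of $p$ and $q$, that holds in $w_{p,q}$ if and only if $x=c_{p,q}(A)$. Indeed, each ingredient of the definition of $c_{p,q}$ is expressible:
\begin{itemize}
\item the parts are delimited by the letters $\mathtt f$;
\item within a part, $a_1,a_p,b_1,b_q$ are the first and last positions with their letters, while $a_{i+1}$ and $b_{j+1}$ are the successors of $a_i$ and $b_j$;
\item the index of $a_i$ is odd if and only if $a_i$ belongs to every set that contains $a_1$ and is closed under moving two positions to the right, and likewise for $b_j$.
\end{itemize}
So ``$A$ is special with pick $x$'' is expressible: it says that, for some part, $A$ contains all positions outside the part, and its intersection with the part has, together with $x$, one of the finitely many listed forms. The formula $\chi$ says that either this is the case, or $A$ is not special and $x$ is its leftmost member.

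Now let $\varphi$ be an axiom that holds for all choices with $r(c)=k$. Replace each statement $x=c(A)$ in $\varphi$ by $\chi(x,A)$. By the theorem above, some deterministic automaton, with $N$ states say, accepts $w_{p,q}$ if and only if $c_{p,q}$ satisfies $\varphi$.

Take $p=N+1$ and $q=p+N!$. From any state, repeated reading of $\mathtt b$ enters, within $N$ steps, a cycle whose length divides $N!$. So $\mathtt b^p$ and $\mathtt b^q$ act in the same way on every state, and the automaton accepts both or neither of $w_{p,q}$ and $w_{p,p}$. By Lemma~\ref{lem:join}, $c_{p,q}$ satisfies $\varphi$. Hence so does $c_{p,p}$, which needs at least $k+t$ selves. \qed

\proofof{Corollary~\ref{cor:dichotomy}}
WARP characterizes $r(c)=1$. Anchored SARP characterizes $r(c)\leq2$, and its conjunction with the negation of WARP characterizes $r(c)=2$. For $k\geq3$, an axiom for either class would hold for all choices with $r(c)=k$ and for none with $r(c)>k$, contrary to Theorem~\ref{thm:three}. \qed

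\proofof{Corollary~\ref{cor:approx}}
Suppose that $\lambda$ and $C$ exist, and take $k\geq3$ so large that $\lambda k+C<k+\lfloor(k-1)/2\rfloor$. The axiom for $I(c)\leq\lfloor\lambda k+C\rfloor$ holds whenever $r(c)=k$. By Theorem~\ref{thm:three} it holds for some $c$ with $r(c)>\lambda k+C$. This contradicts $I(c)\geq r(c)$. \qed

\proofof{Theorem~\ref{thm:count}}
We begin with a construction that also serves for Theorem~\ref{thm:time}. Fix integers $K,m\geq1$. A \textit{pattern} is a tuple $(g,h,a,b)$, where $g,h\in[K]$ and $a,b$ are partial functions from $[m]$ to $\{0,1\}$. A family $\F$ of patterns is \textit{avoidable} if there are vectors
$$\alpha_1,\dots,\alpha_K,\ \beta_1,\dots,\beta_K\in\{0,1\}^m$$
such that there is no $(g,h,a,b)\in\F$ with $\alpha_g$ extending $a$ and $\beta_h$ extending $b$.

\begin{lemma}\label{lem:patterns}
Let $k\geq4m+1$. There is a set $X$ of $2K+2k+1$ alternatives and, for each family $\F$ of patterns, a choice $c_\F$ on $X$ such that:
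\begin{enumerate}[\rm(i)]
\item $r(c_\F)\geq k$, with equality if and only if $\F$ is avoidable;
\item for each menu $A$, the pick $c_\F(A)$ either does not depend on $\F$, or depends only on whether one pattern, determined by $A$, belongs to $\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a set $\Lambda$ of $k$ indices that includes an index $0$ and the $4m$ indices $(\mathrm L,j,e)$ and $(\mathrm R,j,e)$, for $j\in[m]$ and $e\in\{0,1\}$. Let
$$Y=\{\rho,y_1,\dots,y_K,z_1,\dots,z_K\},\qquad X=Y\cup\{\sigma_i,\tau_i: i\in\Lambda\}.$$
For $I\subseteq\Lambda$ write $\Sigma_{-I}=\{\sigma_i: i\notin I\}$, and put $\Sigma=\Sigma_{-\varnothing}$. For partial functions $a,b$ let
$$I(a,b)=\{(\mathrm L,j,a(j)): j\in\operatorname{dom}a\}\cup\{(\mathrm R,j,b(j)): j\in\operatorname{dom}b\}.$$
Define $c_\F$ as follows:
\begin{enumerate}[\rm(a)]
\item $\sigma_i$ is picked from $Y\cup\Sigma\cup\{\tau_i\}$, for each $i\in\Lambda$;
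\item for all $g\in[K]$ and $j\in[m]$, $y_g$ is picked from $\{y_g,\rho\}\cup\Sigma_{-\{(\mathrm L,j,0),(\mathrm L,j,1)\}}$, and $z_g$ is picked from $\{z_g,\rho\}\cup\Sigma_{-\{(\mathrm R,j,0),(\mathrm R,j,1)\}}$;
\item $\rho$ is picked from $\{\rho,y_g,z_h\}\cup\Sigma_{-I(a,b)}$, for each $(g,h,a,b)\in\F$;
\item all other picks maximize a fixed order $\rhd_*$ with $\sigma_0$ on top.
\end{enumerate}
The menus in (a)--(c) are pairwise distinct, and a menu of the form in (c) determines its pattern. So $c_\F$ is well defined and satisfies (ii). Any two of the $k$ menus in (a) form a reversal, so $r(c_\F)\geq k$.

Suppose that vectors $\alpha_g,\beta_h$ avoid $\F$. For $i=(\mathrm L,j,e)$, let $\rhd_i$ rank $\sigma_i$ first, then the $y_g$ with $\alpha_g(j)=e$, then $\rho$, and then everything else. Define $\rhd_i$ for $i=(\mathrm R,j,e)$ in the same way, using the $z_h$ with $\beta_h(j)=e$. Let $\rhd_0$ be $\rhd_*$, and for each remaining index $i$ let $\rhd_i$ be any order with $\sigma_i$ on top.

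These $k$ orders explain (a) and (d). The menus in (b) are explained by the orders of index $(\mathrm L,j,\alpha_g(j))$ and $(\mathrm R,j,\beta_g(j))$. For a pattern in $\F$, either $\alpha_g(j)\neq a(j)$ for some $j\in\operatorname{dom}a$, or $\beta_h(j)\neq b(j)$ for some $j\in\operatorname{dom}b$. Its menu in (c) is then explained by the order of index $(\mathrm L,j,a(j))$ or $(\mathrm R,j,b(j))$, respectively.

Conversely, suppose that $k$ orders rationalize $c_\F$. Each explains exactly one menu in (a), so we can index them by $\Lambda$ in such a way that $\sigma_i=\max(Y\cup\Sigma,\rhd_i)$. A menu that contains $\Sigma_{-I}$ and has its pick in $Y$ can then be explained by $\rhd_i$ only if $i\in I$.

By (b), for all $g$ and $j$ there is $e$ with $y_g\rhd_{(\mathrm L,j,e)}\rho$. Let $\alpha_g(j)$ be one such $e$, and define $\beta_h(j)$ in the same way from $z_h$. Suppose that, for some $(g,h,a,b)\in\F$, $\alpha_g$ extends $a$ and $\beta_h$ extends $b$. Then every order with index in $I(a,b)$ ranks $y_g$ or $z_h$ above $\rho$. So no order explains the menu of this pattern in (c), a contradiction. Hence $\F$ is avoidable.
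\end{proof}

We use the following lower bound. Circuits have NOT gates and unbounded fan-in AND and OR gates, and their inputs are the edge indicators of a graph.

\begin{known}[Rossman, 2008]
Fix $K\geq3$ and $d$. The least size of a circuit of depth $d$ that decides whether a graph on $v$ vertices has a clique of size $K$ is $\omega(v^{K/4})$ as $v\to\infty$.
\end{known}

Fix $q$, and let $K=32q$. Given $k\geq5$, put $m=\lfloor(k-1)/4\rfloor$ and $v=2^m$. For a graph $G$ on the vertex set $\{0,1\}^m$, let $\F(G)$ consist of the patterns $(g,h,a,b)$ with $a,b\in\{0,1\}^m$ such that
\begin{itemize}
\item $g=h$ and $a\neq b$, or
\item $g\neq h$ and $\{a,b\}$ is not an edge of $G$ (this includes the case $a=b$).
\end{itemize}
Vectors avoid $\F(G)$ if and only if $\alpha_g=\beta_g$ for all $g$ and $\alpha_1,\dots,\alpha_K$ are pairwise adjacent. By Lemma~\ref{lem:patterns}, $r(c_{\F(G)})=k$ if $G$ has a clique of size $K$, and $r(c_{\F(G)})>k$ otherwise. The ground set does not depend on $G$, and it has $n=2K+2k+1\leq8m+2K+9$ elements.

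Suppose that a counting axiom $\varphi$ with at most $q$ quantifiers characterizes $r(c)\leq k$, or $r(c)=k$. Then $c_{\F(G)}$ satisfies $\varphi$ exactly when $G$ has a clique of size $K$. Move all quantifiers of $\varphi$ to the front, which does not change their number.

Fix values for the quantified variables. All statements about equality, membership, and cardinality become constants. The remaining statements concern the picks of at most $q$ menus, and by Lemma~\ref{lem:patterns}(ii) each pick depends on at most one edge indicator. So the quantifier-free part of $\varphi$ is a function of at most $q$ edge indicators, and it has a disjunctive normal form with at most $2^q$ terms.

Replace each existential quantifier by an OR gate, and each universal quantifier by an AND gate, over the at most $2^n$ values of its variable. We obtain a circuit of depth at most $q+3$ that detects cliques of size $K$. Its size is at most
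$$C\,2^{qn}\leq C'\,v^{8q}=C'\,v^{K/4},$$
where $C$ and $C'$ depend only on $q$. By Rossman's theorem this is impossible for all large $v$, and hence for all large $k$. \qed

\proofof{Theorem~\ref{thm:time}}
Consider a formula with $M$ clauses of three literals each, repetitions allowed. It has at most $3M$ variables. Let $m$ be the least even integer with $m^2\geq3M$, and put $K=m$ and $k=4m+1$.

Assign to each variable its own coordinate $\alpha_g(j)$. Assign to each clause its own two coordinates within one vector $\beta_h$, which is possible because $m^2/2\geq M$. For a given clause and $\ell\in\{0,1,2,3\}$, let $b^\ell$ be the partial function that writes $\ell$ in binary on these two coordinates. Let $\F$ contain four patterns for each clause:
\begin{itemize}
\item the pattern $(1,h,\varnothing,b^0)$;
\item for $\ell=1,2,3$, the pattern $(g,h,a,b^\ell)$, where $\alpha_g(j)$ is the coordinate of the variable in the $\ell$-th literal, and $a$ is defined only at $j$, with the value that makes this literal false.
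\end{itemize}
Vectors avoid $\F$ exactly when the two coordinates of each clause point to a literal that the $\alpha_g$ make true. So $\F$ is avoidable if and only if the formula is satisfiable. By Lemma~\ref{lem:patterns}, this holds if and only if $r(c_\F)\leq k$. The choice $c_\F$ has $n=10m+3=O(\sqrt M)$ alternatives, and its table can be written in time $2^{O(n)}$.

Suppose now that $r(c)$ can be computed in time $2^{O(n^{2-\varepsilon})}$, where we may assume $0<\varepsilon\leq1$. A formula of length $L$ in conjunctive normal form can be converted in polynomial time into an equisatisfiable 3-CNF formula with $O(L)$ clauses. Its satisfiability can therefore be decided in time $2^{O(L^{1-\varepsilon/2})}=O(2^{L^{1-\varepsilon/3}})$, contrary to the Satisfiability Hypothesis. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Apesteguia, J., and M.\,A. Ballester (2010). The computational complexity of rationalizing behavior. \textit{Journal of Mathematical Economics} 46, 356--363.

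Bhardwaj, B., and M. LiCalzi (2026). Choice via dual ownership. arXiv:2610.06428.

Chambers, C.\,P., F. Echenique, and E. Shmaya (2014). The axiomatic structure of empirical content. \textit{American Economic Review} 104, 2303--2319.

de Clippel, G., and K. Rozen (2021). Bounded rationality and limited data sets. \textit{Theoretical Economics} 16, 359--380.

Demuynck, T. (2011). The computational complexity of rationalizing boundedly rational choice behavior. \textit{Journal of Mathematical Economics} 47, 425--433.

Eliaz, K., M. Richter, and A. Rubinstein (2011). Choosing the two finalists. \textit{Economic Theory} 46, 211--219.

Kalai, G., A. Rubinstein, and R. Spiegler (2002). Rationalizing choice functions by multiple rationales. \textit{Econometrica} 70, 2481--2488.

Libkin, L. (2004). \textit{Elements of Finite Model Theory}. Springer.

Lov\'asz, L. (1973). Coverings and colorings of hypergraphs. \textit{Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 3--12.

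Manzini, P., and M. Mariotti (2007). Sequentially rationalizable choice. \textit{American Economic Review} 97, 1824--1839.

Manzini, P., and M. Mariotti (2018). Dual random utility maximisation. \textit{Journal of Economic Theory} 177, 162--182.

Masatlioglu, Y., D. Nakajima, and E.\,Y. Ozbay (2012). Revealed attention. \textit{American Economic Review} 102, 2183--2205.

MIT Hardness Group, J. Brunner, E.\,D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch (2026). ETH is dead, long live SH. arXiv:2611.02650.

Petralia, A.\,E. (2026). A measure of choice irrationality based on opposite judgments. arXiv preprint.

Rossman, B. (2008). On the constant-depth complexity of $k$-clique. \textit{Proceedings of the 40th ACM Symposium on Theory of Computing}, 721--730.

Stearns, R.\,E., and H.\,B. Hunt III (1990). Power indices and easier hard problems. \textit{Mathematical Systems Theory} 23, 209--225.

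Yannakakis, M. (1982). The complexity of the partial order dimension problem. \textit{SIAM Journal on Algebraic and Discrete Methods} 3, 351--358.

\endgroup
\end{document}
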